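# The Best Rule in the Class: A Study of Nearest Neighbor and Kernel Rules on the Line

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The asymptotic optimality of a selected discrimination rule is judged against the best rule in the class for the training sequence at hand. We determine the error of this best rule for smooth problems on the line with one class boundary. For a fixed $k$ or a fixed smoothing factor, the best rate of convergence to the Bayes error is $n^{-4/5}$. The best $k$-nearest neighbor rule, however, has expected excess error $n^{-43/50}$ and typical excess error at most $n^{-2}$, up to logarithmic factors. The class of Gaussian kernel rules contains the Bayes rule itself with probability tending to one, and its rate is governed by the persistence exponent of the heat equation. It follows that $k$ can be chosen in an asymptotically optimal way if the distributions have more than $43/14$ derivatives, and not if they have fewer.**

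*Index Terms*—**Asymptotic optimality, automatic parameter selection, kernel rule, nearest neighbor rule, persistence exponent, probability of error, random walk.**

## I. Introduction

Suppose that a training sequence of length $n$ defines a class $\boldsymbol D$ of discrimination rules, such as all $k$-nearest neighbor ($k$-NN) rules, and that a rule $\psi$ is selected with the help of $m$ further observations. Devroye [4] calls $\psi$ *asymptotically optimal* when

$$\frac{E(L_{n+m}(\psi))-L_{\rm Bayes}}{E\left(\inf_{\phi\in\boldsymbol D}L_n(\phi)\right)-L_{\rm Bayes}}\to1, \tag{1}$$

where $L_n$ is the probability of error given the data. He bounds the difference between numerator and denominator, and notes that lower bounds for the denominator are lacking. He also observes that it would take great luck for $\boldsymbol D$ to contain the Bayes rule. How large is the denominator, and how much luck is needed?

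The rates in the literature concern a different quantity, in which the infimum stands outside the expectation. For smooth problems on the line, Hall, Park, and Samworth [8] showed that the $k$-NN rule has expected excess error about $C_1/k+C_2(k/n)^4$, so the best fixed $k$ yields $n^{-4/5}$. Optimal weights improve the constant (Samworth [14]). Hall and Kang [6] give the corresponding theory for kernel rules with nonrandom smoothing factors. In density estimation under integrated square error, moving the infimum inside the expectation makes no difference to first order (Hall and Marron [7]). We will see that in discrimination it changes the exponent.

The reason is that the error is decided near a single point, where a fortunate amount of smoothing can cancel the noise. Related pointwise cancellations in density estimation were studied by Sain and Scott [13] and Devroye and Lugosi [5]. Here we need to know how often the cancellation fails, and whether it helps when the vote is a rough function of $x$. The second question concerns points of increase of random walks; see Peres [12] and, for two-parameter processes, Dalang and Mountford [1]. To our knowledge, the rates below have not been obtained before.

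The data $(X_i,Y_i)$ are iid copies of $(X,Y)$, with $Y\in\{-1,1\}$. We assume that $X$ has a density $f$ on $[0,1]$, and put $\eta(x)=E(Y|X=x)$ and $g=\eta f$, with $g=0$ outside $[0,1]$. The distribution is called *regular* if the following hold.

1) On $[0,1]$, $f$ and $g$ have two continuous derivatives, and $|g|<f$.

2) $g$ has exactly one zero $t$ in $[0,1]$, with $0<t<1$ and $g'(t)>0$.

3) $g''(t)>0$, and $B(u)=\int_{t-u}^{t+u}g>0$ for all $u>0$.

The last condition says that smoothing always produces a bias at $t$. The signs in 2) and 3) can be changed by reflecting the line or exchanging the classes. An example is

$$f=1,\qquad g(x)=(x-\tfrac12)+(x-\tfrac12)^2. \tag{2}$$

Throughout, $n$ is large, $\ell=\log n$, and $c,C$ are positive constants that may depend upon the distribution and change from line to line. We write $a\lesssim b$ if $a\le\ell^Cb$, and $a\approx b$ if also $b\lesssim a$. The symbol $\asymp$ means that the ratio lies between $c$ and $C$. An event has *overwhelming* probability if its complement has probability $o(n^{-p})$ for every $p$. The way in which tied votes are resolved will never matter.

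Fix $U=[t-u_0,t+u_0]\subset(0,1)$ on which $g'$, $g''$, and $\eta'$ are positive. Then $B'(u)\asymp u^2$ for $u\le u_0$, and $B(u)\asymp\min(u,1)^3$ for all $u$. Let $W(\phi)$ be the subset of $[0,1]$ on which $\phi$ differs from the Bayes rule $\operatorname{sign}(x-t)$, and define

$$\Delta(\phi)=L_n(\phi)-L_{\rm Bayes}=\int_{W(\phi)}|g|,\qquad \Delta^*=\inf_{\phi\in\boldsymbol D}\Delta(\phi).$$

The denominator in (1) is $E(\Delta^*)$. Since $|g(x)|\asymp|x-t|$,

$$c\,|W(\phi)|^2\le\Delta(\phi)\le C\sup_{x\in W(\phi)}|x-t|^2, \tag{3}$$

where $|W|$ is the Lebesgue measure of $W$.

## II. Nearest Neighbor Rules

*Theorem 1:* Let $\boldsymbol D$ consist of the $k$-NN rules, $1\le k\le n$. For every regular distribution,

$$E(\Delta^*)\approx n^{-43/50}.$$

For fixed $\beta\in(4/5,2]$,

$$P(\Delta^*>n^{-\beta})\approx n^{-(2-\beta)/20}.$$

Furthermore, $P(\Delta^*\le \ell^Cn^{-2})\to1$ for some $C$.

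*Remark 1—Origin of the Exponent:* The following heuristic may guide the reader. The vote at $t$ is a random walk in $k$, whose drift becomes noticeable at $k=n^{4/5}$. Among the values of $k$ of order $K$, the number of essentially different ones that classify correctly beyond distance $r/n$ from $t$ is about $r^{1/2}K^{5/2}/n^2$. Such values are therefore available from $K=n^{4/5}r^{-1/5}$ on, provided that the walk returns to zero after time $K$. It fails to do so with probability $(K/n^{4/5})^{1/2}=r^{-1/10}$. The expected error is dominated by the largest possible $r$, which is $n^{3/5}$, and $(r/n)^2r^{-1/10}$ is then $n^{-43/50}$. ■

### A. Three Lemmas

The first lemma is a standard form of the gambler's ruin estimate.

*Lemma 1:* Let $Q_j$ be the partial sums of independent zero-mean random variables $\zeta_i$ with $|\zeta_i|\le4$ and variances at least $v>0$. Fix $\Lambda>0$. For $N$ large and $u\ge1$,

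$$P\left(Q_j\ge-u-\Lambda j/\sqrt N\ \text{ for all } j\le N\right)\le Cu/\sqrt N,$$

and, if $u\le\sqrt N$,

$$P\left(Q_j>-u+\Lambda j/\sqrt N\ \text{ for all } j\le N\right)\ge cu/\sqrt N.$$

The constants depend only upon $v$ and $\Lambda$.

*Proof of Lemma 1:* We may assume that $u\le\sqrt N$ and that the sequence is infinite. Put $\Gamma=12\Lambda/v$ and $\lambda=\Gamma/\sqrt N$. For large $N$,

$$E\exp\left(\pm\lambda\zeta_i-\lambda\Lambda/\sqrt N\right)\ge1+v\lambda^2/5.$$

Let $Z_j=u+Q_j+\Lambda j/\sqrt N$, and let $\sigma$ be the smaller of $N$ and the exit time from $[0,\sqrt N]$. Before $\sigma$, each step raises the conditional mean of $e^{-\lambda Z_j}$ by at least $c/N$. Hence

$$cE(\sigma)/N\le e^{4\lambda}-(1-e^{-\Gamma})P(Z_\sigma>\sqrt N)-e^{-\lambda u}.$$

Thus $P(\sigma=N)+P(Z_\sigma>\sqrt N)\le Cu/\sqrt N$, which gives the first inequality.

For the second, let $Z_j=u+Q_j-\Lambda j/\sqrt N$, and stop the submartingale $e^{\lambda Z_j}$ when $Z_j$ leaves $(0,(\Lambda+8)\sqrt N)$. If $p$ is the probability of leaving at the top, then $e^{\lambda u}\le1+Cp$, so $p\ge cu/\sqrt N$. By Kolmogorov's inequality, the walk then stays positive for $N$ more steps with probability at least $3/4$. ■

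Let $A_k$ be the sum of $\eta(X_i)$ over the $k$ nearest neighbors of $t$, with $A_0=0$.

*Lemma 2:* With overwhelming probability:

a) every subinterval of $[0,1]$ of length $u\ge\ell^2/n$ contains between $cnu$ and $Cnu$ observations;

b) $A_k\ge ck^3/n^2-\ell^4$ for all $k$, and $|A_{k'}-A_k|\le C(k'-k)(k'/n)^2+\ell^4$ for $0\le k\le k'\le n/\ell$.

*Proof of Lemma 2:* Part a) follows from Bernstein's inequality on a grid of mesh $1/n$. The sum of $\eta(X_i)$ over $u<|X_i-t|\le u'$ has mean $\mu=n(B(u')-B(u))$. If $u=0$ or $u'\le u_0$, its variance is at most $Cn(u'^3-u^3)\le C\mu$. The same inequality and grid show that, with overwhelming probability, all these sums are within $\mu/2+\ell^3$ of their means. Now convert distances to ranks by a). ■

The next lemma disposes of rules that smooth too little. Put $J=[t+n^{-1/3},t+2n^{-1/3}]$.

*Lemma 3:* Fix $0<\epsilon<1/3$, and condition on observations satisfying a). For $x\in J$, let $w_i(x)\ge0$ be weights that do not depend upon the $Y_i$'s, vanish when $|X_i-x|>n^{-1/3-\epsilon}$, and have maximum $1$. With probability at least $1-C\exp(-cn^\epsilon)$, we have $\sum_iw_i(x)Y_i\le-1$ on a subset of $J$ of measure at least $|J|/5$.

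*Proof of Lemma 3:* Only the $O(n^{2/3})$ observations in $[t,t+3n^{-1/3}]$ are involved. Suppose first that their classes are fair coin flips. For each $x$, the sum is at most $-1$ with probability at least $1/4$: it suffices that a term of weight one be negative and that the remaining sum be nonpositive.

Cut $J$ into $\lfloor n^\epsilon/3\rfloor$ equal pieces, and record the fraction of each piece on which the sum is at most $-1$. The fractions for the odd pieces are independent, and so are those for the even pieces. Hoeffding's inequality gives the claim for fair flips.

The true law has a density with respect to the fair law whose second moment is $\prod(1+\eta(X_i)^2)=O(1)$. The Cauchy–Schwarz inequality finishes the proof. ■

### B. The Votes

For the rest of this section, we condition on observations $X_{(1)}<\cdots<X_{(n)}$ satisfying Lemma 2. All bounds are uniform over such observations. The corresponding classes $\xi_1,\ldots,\xi_n$ are independent, with variances bounded away from zero.

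By the Berry–Esseen theorem, a sum of $N$ of the classes falls in a given interval of length $w\ge1$ with probability at most $Cw/\sqrt N$. The probability is at least $cw/\sqrt N$ if $\ell\le w\le\sqrt N$ and the interval lies within $O(\sqrt N)$ of the mean.

The $k$ nearest neighbors of $t$ have ranks in an interval $(a_k,b_k]$. Those of a point $x$ have ranks in $(a_k+j,b_k+j]$, and we call $j$ the *shift* of $x$. The shift increases by one at each midpoint $(X_{(i)}+X_{(i+k)})/2$. Define

$$V_k(j)=\sum_{a_k+j<i\le b_k+j}\xi_i,\qquad S_k=V_k(0),\qquad R_k^\pm(j)=\pm\left(V_k(\pm j)-S_k\right).$$

The rule decides by the sign of $V_k(j)$, and we write $\Delta_k$ for its excess error. The sequence $S_k$ is a walk with independent steps $\pm1$ and mean $A_k$. For $0\le j\le k/2$, $R_k^+$ and $R_k^-$ are independent walks in $j$, with steps of the form $\xi_{i+k}-\xi_i$. Lemma 2a) has three consequences.

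P1) If $s\ge\ell^3$ and $k+s\le n/\ell$, then $b_{k+s}-b_k\ge cs$ and $a_k-a_{k+s}\ge cs$.

P2) Any $s\ge\ell^3$ consecutive shifts occupy an interval of length at least $cs/n$. If also $k,s\le n/\ell$, the points with shifts in $[-s,s]$ lie within $Cs/n$ of $t$.

P3) For $k\ge\ell^3$, $|E(\xi_{i+k}-\xi_i)|\le Ck/n$. If both observations lie in $U$, then $E(\xi_{i+k}-\xi_i)\ge ck/n$.

Let $\mathcal H$ be the event that, for every $s$, every block of $s$ consecutive $\xi_i$'s has a sum within $\ell\sqrt s$ of its mean. By Hoeffding's inequality, $\mathcal H$ has overwhelming probability. Put $K^*=\lceil\ell n^{4/5}\rceil$. On $\mathcal H$,

$$|V_k(j)-V_k(j')|\le2\ell\sqrt{|j-j'|}+C|j-j'|k/n\qquad(k\ge\ell^3), \tag{4}$$

$$S_k\ge ck^3/n^2\qquad(k\ge K^*), \tag{5}$$

and, for $\ell^3\le k\le n/\ell$,

$$jV_k(j)>0\quad\text{whenever}\quad|j|\ge C\left(|S_k|\,n/k+\ell^2n^2/k^2\right). \tag{6}$$

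To see (6), note that $R_k^\pm(j)\ge cjk/n-2\ell\sqrt j$ as long as all the neighbors lie in $U$. If they do not, they all lie on one side of $t$ at distance at least $u_0/2$, and the vote has the correct sign.

For $k=\lceil n^{4/5}\rceil$, we have $|S_k|\le C\ell n^{2/5}$ on $\mathcal H$. Thus (3), (6), and P2) give

$$\Delta^*\le C\ell^2n^{-4/5}\quad\text{on }\mathcal H. \tag{7}$$

### C. The Upper Bound

*Lemma 4:* Uniformly over integers $\ell^3\le r\le\ell^2n^{3/5}$,

$$P(\Delta^*>Cr^2/n^2)\lesssim r^{-1/10}.$$

*Proof of Lemma 4:* We reveal the classes in order of distance from $t$, and hold a *trial* when $S_k$ returns to zero. Put $K=\lceil n^{4/5}r^{-1/5}\rceil$. For a trial that starts at time $\tau\in[K,K^*]$ with $S_\tau=0$, define

$$T=\lceil n^2/\tau^2\rceil,\qquad\rho=\min(r,T),\qquad N=\lceil\ell^3T\rceil,\qquad M=\lceil\ell^2N\rceil.$$

Note that $\rho\ge\ell^3$ and $M\lesssim n^{16/25}$, while $K\gtrsim n^{17/25}$. The *candidates* are the numbers $k=\tau+M+i\rho$ with $0\le i<T/\rho$. For each of them, the first $N$ steps of $R_k^\pm$ have means $\asymp T^{-1/2}$. Let $G_k$ be the event

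$$|S_k|\le\sqrt\rho,\qquad R_k^+(j)>\sqrt\rho\ \text{ and }\ R_k^-(j)>\sqrt\rho\quad(\rho\le j\le N).$$

The trial *succeeds* if some $G_k$ occurs. On $G_k\cap\mathcal H$, all shifts with $|j|\ge\rho$ vote correctly, those beyond $N$ by (6). Hence $\Delta_k\le Cr^2/n^2$.

By P1), the events $G_k$ involve only the classes revealed at times in $(\tau,\tau+2M]$. Let $\mathcal H'\supset\mathcal H$ be the event defined like $\mathcal H$ for blocks of these new classes only. In Steps 1 and 2, probabilities are conditional on the past at time $\tau$.

*Step 1: One candidate.* Each of the two walks exceeds $2\sqrt\rho$ at step $\rho$ with probability at least $c$. By Lemma 1, it then stays above $\sqrt\rho$ up to step $N$ with probability at least $c\sqrt{\rho/N}$.

Of the new classes in $S_k$, exactly $2N$ are used by the two walks. With overwhelming probability, their sum is within $2\ell\sqrt N\le2\sqrt M$ of its mean. Between $M/2$ and $2M$ new classes in $S_k$ remain, and $A_k-A_\tau=o(\sqrt M)$ by Lemma 2b). The Berry–Esseen bound, applied to the remaining classes, gives a factor $c\sqrt{\rho/M}$. Therefore

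$$P(G_k\cap\mathcal H')\gtrsim(\rho/T)^{3/2}.$$

*Step 2: Two candidates.* Let $k'=k+s$ be another candidate, so that $\rho\le s<T$. By P1), we can choose $q\asymp s$ with $3q\le\min(b_{k'}-b_k,\,a_k-a_{k'})$. On $G_k\cap G_{k'}\cap\mathcal H'$, the following hold.

i) The four walks $R_k^\pm,R_{k'}^\pm$ stay above $-3\ell\sqrt\rho$ during their first $q$ steps.

ii) $R_k^\pm(2s+j)-R_k^\pm(2s)\ge-C\ell\sqrt s$ for $0\le j\le T$.

iii) $|S_{k'}-S_k|\le2\sqrt\rho$.

iv) $|S_k|\le\sqrt\rho$.

For ii), we used that $R_k^\pm(2s)\le C\ell\sqrt s$ on $\mathcal H'$. The six events in i) and ii) depend upon disjoint sets of classes. By Lemma 1, their joint probability is at most $C\ell^6(\rho/s)^2(s/T)$.

The classes with ranks in $(b_k+q,b_k+2q]$ enter iii), but not i) or ii). They contribute a factor $C\sqrt{\rho/s}$. The classes with ranks in $(b_\tau,b_\tau+T]$ enter only iv), and contribute a factor $C\sqrt{\rho/T}$. Altogether,

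$$P(G_k\cap G_{k'}\cap\mathcal H')\lesssim(\rho/T)^{3/2}(\rho/s)^{3/2}.$$

Let $\nu$ be the number of candidates for which $G_k\cap\mathcal H'$ occurs. Since $\sum i^{-3/2}<\infty$, we have $E(\nu)\gtrsim\sqrt{\rho/T}$ and $E(\nu(\nu-1))\lesssim\sqrt{\rho/T}$. The trial thus succeeds with conditional probability

$$p\ge(E\nu)^2/E(\nu^2)\gtrsim\sqrt{\rho/T}. \tag{8}$$

*Step 3: Running out of trials.* The first trial starts at the first zero of $S_k$ from time $K$ on. Each later trial starts at the first zero from the end $\tau+2M$ of the preceding trial on. No trial starts after $K^*$. By (5), there are no zeros after $K^*$ on $\mathcal H$.

Put $H=\lfloor n^{4/5}\ell^{-4}\rfloor$. For a stopping time $\kappa\le2K^*$ and $j\le H$, Lemma 2b) gives $|A_{\kappa+j}-A_\kappa|\le\ell^4+Cj/\sqrt H$. A walk with steps $\pm1$ cannot change sign without vanishing. By Lemma 1, if $|S_\kappa|\le w$ and $w\ge\ell^4$, the conditional probability of having no zero in $[\kappa,\kappa+H]$ is at most $Cw/\sqrt H$.

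On $\mathcal H$, we have $|S_K|\le C\ell\sqrt K$. The probability that $\mathcal H$ occurs and no trial is held is therefore $\lesssim\sqrt K\,n^{-2/5}\lesssim r^{-1/10}$.

On $\mathcal H$, we also have $|S_{\tau+2M}|\le C\ell\sqrt M$ after each trial. Given the past at $\tau$, the probability $p'$ that $\mathcal H$ occurs and this trial is the last one thus satisfies $p'\lesssim\sqrt T\,n^{-2/5}$. Since $T\le2n^{2/5}r^{2/5}$ and $r\le n^{2/3}$, (8) gives

$$p'/p\lesssim n^{-2/5}\max\left(T/\sqrt r,\sqrt T\right)\lesssim r^{-1/10}.$$

Let $F_i$ be the event that trial $i$ is held and all earlier trials have failed, and let $p_i,p_i'$ refer to trial $i$. There is at most one first success, so $\sum_iE(p_iI_{F_i})\le1$. The probability that $\mathcal H$ occurs, some trial is held, and all trials fail is at most $\sum_iE(p_i'I_{F_i})\lesssim r^{-1/10}$. ■

### D. The Lower Bound

*Lemma 5:* Uniformly over integers $\ell^3\le r\le\ell^{-10}n^{3/5}$,

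$$P(\Delta^*>cr^2/n^2)\gtrsim r^{-1/10}.$$

*Proof of Lemma 5:* This time, put $K=\lceil\ell^{-2}n^{4/5}r^{-1/5}\rceil$. We treat three ranges of $k$.

*Small $k$.* Apply Lemma 3 with $\epsilon=1/20$, and use (3). With overwhelming probability, $\Delta_k\ge cn^{-2/3}$ for all $k\le n^{3/5}$.

*Intermediate $k$.* Suppose that $\mathcal H$ occurs, that $n^{3/5}\le k\le K$, and that $\Delta_k\le cr^2/n^2$ with $c$ small. By (3) and P2), any $r$ consecutive positive shifts include one with $V_k(j)\ge0$. Any $r$ consecutive negative shifts include one with $V_k(j)\le0$. Since $rK/n\le\sqrt r$, (4) gives

$$V_k(j)\ge-C\ell\sqrt r,\qquad V_k(-j)\le C\ell\sqrt r\qquad(0\le j\le k).$$

Round $k$ up to a multiple $\kappa$ of $r$. This adds to each of these votes two blocks of at most $r$ classes, each class having mean $O(K/n)$. The votes thus change by at most $C\ell\sqrt r$. With $w=C\ell\sqrt r$ and $N_\kappa=\lfloor\min(\kappa/4,n^2/\kappa^2)\rfloor$, the following event must occur:

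$$E_\kappa=\left\{|S_\kappa|\le w,\ \ R_\kappa^+(j)\ge-2w\text{ and }R_\kappa^-(j)\ge-2w\text{ for }j\le N_\kappa\right\}.$$

The two walks leave at least $\kappa/2$ terms of $S_\kappa$ unused. By Lemma 1 and the Berry–Esseen bound, $P(E_\kappa)\le Cw^3/(N_\kappa\sqrt\kappa)$. Summing over the multiples of $r$ in $[n^{3/5},2K]$, we obtain

$$P\left(\bigcup E_\kappa\right)\le C\ell^3\sqrt r\left(n^{-3/10}+K^{5/2}/n^2\right)\le C\ell^{-2}.$$

By P1), this union is determined by the classes of the $C_1K$ nearest neighbors of $t$, for a constant $C_1$.

*Large $k$.* By the central limit theorem and Kolmogorov's inequality, $S_k-A_k\ge3\sqrt K$ throughout $[K,C_1K]$ with probability at least $c$. This remains true if we also demand that no $E_\kappa$ occur.

Condition on the classes revealed up to time $C_1K$, and apply Lemma 1 to the later steps, with $u=\sqrt K$, $N=K^*$, and $\Lambda=1$. With total probability at least $c\sqrt{K/K^*}\gtrsim r^{-1/10}$, no $E_\kappa$ occurs and

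$$S_k-A_k\ge\sqrt K+k/\sqrt{K^*}\qquad(K\le k\le K^*).$$

Intersect this event with $\mathcal H$. Using Lemma 2b) for $k\le K^*$ and (5) for $k\ge K^*$, we see that $S_k$ exceeds $2\ell\sqrt r+Crk/n$ for every $k\ge K$. By (4), all shifts in $[-r,0]$ then have positive votes. By P2), the rule is wrong on $[t-cr/n,t)$, and $\Delta_k\ge cr^2/n^2$. ■

*Proof of Theorem 1:* The statements about probabilities follow from Lemmas 4 and 5. For the last one, take $r$ to be a large power of $\ell$. By (7) and Lemma 4,

$$E(\Delta^*)\lesssim n^{-2}+\sum(r/n)^2r^{-1/10}\lesssim n^{-2}\,(n^{3/5})^{19/10}=n^{-43/50},$$

where $r$ runs through the powers of two in the range of that lemma. Lemma 5 with $r=\lfloor\ell^{-10}n^{3/5}\rfloor$ gives the matching lower bound. ■

## III. Kernel Rules

Let $\varphi$ be the standard normal density. The kernel rule with smoothing factor $h$ decides by the sign of

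$$g_h(x)=\frac1{nh}\sum_{i=1}^nY_i\,\varphi\left(\frac{x-X_i}h\right).$$

Let $Z$ be the zero-mean stationary Gaussian process with covariance $(\cosh(s/2))^{-1/2}$. Dembo and Mukherjee [2, Lemma 1.1 and Remark 1.2, with $\alpha=-1/2$] proved that there is a constant $\theta\in(0,1/4]$ such that

$$P\left(\sup_{0\le s\le T}Z(s)\le\delta_T\right)=e^{-\theta T+o(T)}\qquad\text{whenever }\delta_T\to0. \tag{9}$$

This is the persistence exponent of the one-dimensional heat equation started from white noise. Numerically, $\theta$ is about $0.12$ (Majumdar *et al.* [11]).

*Theorem 2:* Let $\boldsymbol D$ consist of the Gaussian kernel rules for all $h>0$. For every regular distribution,

$$P(\boldsymbol D\text{ contains no Bayes rule})=n^{-4\theta/15+o(1)},\qquad E(\Delta^*)=n^{-4/5-4\theta/15+o(1)}.$$

The proof combines strong approximation with (9), as Dembo *et al.* [3] did for random polynomials. We need the following lemma.

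*Lemma 6:* There is a constant $\sigma>0$ such that, on a suitable probability space and with overwhelming probability,

$$\left|\sqrt{nh}\,\big(g_h(t)-Eg_h(t)\big)-\sigma Z(2\log h)\right|\le n^{-1/20}\qquad(n^{-2/5}\le h\le n^{-1/6}).$$

*Proof of Lemma 6:* The variables $\chi_i=Y_i|X_i-t|$ have a distribution function $F$ with a bounded density $p(v)=f(t)+O(|v|)$. We have $nhg_h(t)=\sum\omega_h(\chi_i)$, where $\omega_h(v)=\operatorname{sign}(v)\varphi(v/h)$ has total variation at most $2$.

By the theorem of Komlós, Major, and Tusnády [10], the empirical distribution function $F_n$ can be coupled with a Brownian bridge $b$ so that $\sup|n(F_n-F)-\sqrt n\,b(F)|\le\ell^2$ with overwhelming probability. Represent $b(F)$ by a two-sided Brownian motion $\mathcal B$ and integrate by parts. This gives

$$\sqrt{nh}\,\big(g_h(t)-Eg_h(t)\big)=\frac1{\sqrt h}\int\omega_h\sqrt p\,d\mathcal B-\frac{E\omega_h(\chi_1)}{\sqrt h}\int\sqrt p\,d\mathcal B+O\left(\frac{\ell^2}{\sqrt{nh}}\right).$$

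The second term is $O(\ell\sqrt h)$ with overwhelming probability. Replacing $\sqrt p$ by $\sqrt{f(t)}$ in the first term causes a Gaussian error of variance $O(h^2)$. This error and its derivative in $h$ have polynomially bounded variances, so a grid argument bounds it uniformly by $O(\ell h)$.

Finally, the correlation between $\int\omega_h\,d\mathcal B$ and $\int\omega_{h'}\,d\mathcal B$ is $(2hh'/(h^2+h'^2))^{1/2}$. This is the covariance of $Z(2\log h)$ and $Z(2\log h')$, and the variance of $h^{-1/2}\int\omega_h\,d\mathcal B$ does not depend upon $h$. ■

*Proof of Theorem 2:* By Bernstein's inequality on a polynomially fine grid, with overwhelming probability,

$$|g_h-Eg_h|\le\frac{\ell}{\sqrt{nh}},\qquad|g_h'-Eg_h'|\le\frac{\ell}{\sqrt{nh^3}} \tag{10}$$

on $[0,1]$ for all $n^{-1/2}\le h\le1$. We work on this event and that of Lemma 6.

The function $Eg_h$ is the convolution of $g$ with a normal density. Its derivative is bounded on $U$, uniformly in $h$, and converges there uniformly to $g'$ as $h\to0$. For small $h$, $Eg_h$ has the sign of $g$ on $[0,1]\setminus U$ and is bounded away from zero there. Also,

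$$h\,Eg_h(t)=\int_0^\infty B(hv)\,v\varphi(v)\,dv\asymp\min(h,1)^3. \tag{11}$$

*Upper bounds.* For $\ell n^{-1/3}\le h\le n^{-1/5}$, (10) shows that $g_h'\ge c$ on $U$ and that $g_h$ has the correct sign elsewhere. Taking $h=n^{-1/5}$ gives $\Delta^*\le C\ell^2n^{-4/5}$. Moreover, if $g_h(t)=0$ for any $h$ in this range, the corresponding rule is a Bayes rule.

If there is no such $h$, then $g_h(t)$ keeps one sign for $\ell n^{-1/3}\le h\le n^{-1/5}/\ell$. On this range, $\sqrt{nh}\,Eg_h(t)\le C\ell^{-5/2}$ by (11). So either $Z$ or $-Z$ stays below $C\ell^{-5/2}$ on an interval of length $(4/15+o(1))\ell$. By (9), this has probability $n^{-4\theta/15+o(1)}$. Both upper bounds follow.

*Lower bounds.* Fix $0<\epsilon<1/15$. By (9), with probability $n^{-(4/15+2\epsilon)\theta+o(1)}$,

$$Z(2\log h)\ge1/\ell\qquad(n^{-1/3-\epsilon}\le h\le\ell n^{-1/5}).$$

We show that this implies $\Delta^*\gtrsim n^{-4/5}$, apart from an event whose complement has overwhelming probability. Since $\epsilon$ is arbitrary, both lower bounds will follow.

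For $h$ in the displayed range, $g_h(t)\ge c/(\ell\sqrt{nh})$, and the slope of $g_h$ on $U$ is at most $C+\ell/\sqrt{nh^3}$. Thus $g_h$ is positive on an interval to the left of $t$ of length at least

$$c\min\left(\frac1{\ell\sqrt{nh}},\frac h{\ell^2}\right)\gtrsim n^{-2/5}.$$

For $\ell n^{-1/5}\le h\le1$, (10) and (11) give $g_h(t)\ge ch^2$ with a bounded slope, and the same conclusion holds. For $h\ge1$, we have $|hg_h'|\le1$. Also, $hg_h(t)\ge c$ with overwhelming probability, by (11) and Hoeffding's inequality on a grid in $1/h$. These rules have excess error at least $c$.

It remains to consider $h<n^{-1/3-\epsilon}$. Condition on observations satisfying Lemma 2a), and normalize the weights:

$$w_i(x,h)=\frac{\varphi((x-X_i)/h)}{\max_j\varphi((x-X_j)/h)},\qquad N_h(x)=\sum_iw_i(x,h)Y_i.$$

The observations farther than $n^{-1/3-\epsilon/2}$ from $x$ have total weight $o(1)$. For each fixed $h$, Lemma 3 therefore shows that, with overwhelming probability, $N_h\le-1/2$ on at least a fifth of $J$.

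Each $w_i(x,h)$ is nondecreasing in $h$. Let $\Phi(h)\in[1,n]$ be the average over $J$ of $\sum_iw_i(x,h)$. The average of $|N_h-N_{h'}|$ over $J$ is then at most $|\Phi(h)-\Phi(h')|$. We can choose at most $n^2$ values $h'$, depending only upon the $X_i$'s, so that every $h<n^{-1/3-\epsilon}$ is within $1/n$ of one of them in this sense. By the union bound and Markov's inequality, every $N_h$ is negative on at least a sixth of $J$. By (3), all these rules have excess error at least $cn^{-2/3}$. ■

## IV. Asymptotic Optimality

We can now decide when (1) is attainable. For $s>2$, let $\mathcal P_s$ be the set of regular distributions for which $g$ belongs to the Hölder space $C^s[0,1]$. Write $E(\Delta^*)=n^{-\gamma+o(1)}$ and $s^*=\gamma/(2-2\gamma)$. By Theorems 1 and 2,

$$s^*=\frac{43}{14}\quad\text{for }k\text{-NN rules},\qquad s^*=\frac{6+2\theta}{3-4\theta}\quad\text{for Gaussian kernel rules}.$$

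The second value is about $2.5$.

*Theorem 3—The Smoothness Threshold:* Let $\boldsymbol D$ be either of these two classes.

1) If $s>s^*$, there is a selection $\psi\in\boldsymbol D$, based upon the training sequence alone, that is asymptotically optimal for every distribution in $\mathcal P_s$.

2) If $2<s<s^*$ and $m=O(n)$, then for every sequence of rules $\psi$, in $\boldsymbol D$ or not, there is a fixed distribution in $\mathcal P_s$ for which the ratio in (1) is unbounded.

*Proof of Theorem 3:* Note that $s>s^*$ if and only if $2s/(2s+1)>\gamma$.

1) Let $\Pi$ be the kernel of the orthogonal projection onto piecewise polynomials of degree less than $s$ on $\lceil n^{1/(2s+1)}\rceil$ equal bins. Put $\hat g(x)=n^{-1}\sum Y_i\Pi(x,X_i)$. The usual bias bound and Bernstein's inequality give $\sup|\hat g-g|\le e_n=C\ell n^{-s/(2s+1)}$ with overwhelming probability.

Select a $\psi$ that maximizes $\int_0^1\hat g\phi$ over $\phi\in\boldsymbol D$ to within $n^{-2}$. This amounts to minimizing $\hat\Delta(\phi)=\int_{W(\phi)}\hat g(x)\operatorname{sign}(x-t)\,dx$. By (3), for all $\phi$,

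$$|\hat\Delta(\phi)-\Delta(\phi)|\le e_n|W(\phi)|\le Ce_n\sqrt{\Delta(\phi)}.$$

It follows that $\sqrt{\Delta(\psi)}\le\sqrt{\Delta^*}+Ce_n$ with overwhelming probability. By Minkowski's inequality, $\sqrt{E\Delta(\psi)}\le\sqrt{E\Delta^*}+Ce_n$. Since $e_n^2=o(E\Delta^*)$ and $\Delta(\psi)\ge\Delta^*$, we obtain (1).

2) We combine Baire's theorem with Le Cam's two-point method (see Tsybakov [15]). Take $f=1$, and let $\mathcal G$ be a closed ball in $C^s[0,1]$ around the function in (2). If the radius is small, all its members define regular distributions. Choose $\gamma'$ with $2s/(2s+1)<\gamma'<\gamma$.

If the assertion fails, then $\sup_nn^{\gamma'}E_g\Delta(\psi)<\infty$ for each $g\in\mathcal G$. For fixed $n$, $E_g\Delta(\psi)$ is continuous in $g$. By Baire's theorem, $E_g\Delta(\psi)\le Cn^{-\gamma'}$ for all $n$ and all $g$ in some smaller ball. Let $g_1$ be the center of this ball and $t_1$ its zero.

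Take a smooth function $\omega\ge0$ that vanishes off $[-1,1]$ and equals one near the origin, and put

$$g_2(x)=g_1(x)-\epsilon h^s\omega\left(\frac{x-t_1}h\right),\qquad h=n^{-1/(2s+1)}.$$

For small fixed $\epsilon$, $g_2$ lies in the smaller ball. On an interval of length $ch^s$, we have $g_1\ge ch^s$ and $g_2\le-ch^s$. The two excess errors of any rule therefore add up to at least $ch^{2s}$.

The Kullback–Leibler divergence between the two laws of the data is $O((n+m)h^{2s+1})=O(1)$. Hence the minimum of their densities has integral at least $c$, and one of the two expected excess errors is at least $cn^{-2s/(2s+1)}$. This is a contradiction. ■

The selection in part 1) does not count errors. Counting errors on a testing sequence, as in [4], cannot replace it, however smooth the distribution is. The obstacle is the cube-root behavior of empirical thresholds (Kim and Pollard [9]).

*Theorem 4—Selection by a Testing Sequence:* Let $\psi$ be a $k$-NN rule with the fewest errors on a testing sequence of length $m$, where $\ell^6\le m\le n$. For every regular distribution, $E\Delta(\psi)\ge c\ell^{-4}m^{-2/3}$. In particular, the ratio in (1) is $\gtrsim n^{29/150}$.

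*Proof of Theorem 4:* Condition on a training sequence satisfying Lemma 2 and $\mathcal H$. Put $u=m^{-1/3}$, and let $\phi_1$ be the rule with $k=\lfloor n\sqrt u\rfloor$. Then $K^*\le k\le n/\ell$ and $S_k\asymp nu^{3/2}$. By (4), (6), and P2),

$$[t-cu,t)\subset W(\phi_1)\subset[t-Cu,t+Cu].$$

Let $\Xi(\phi)$ be the number of test errors of $\phi$ minus that of the Bayes rule. It is a sum of $m$ iid variables with values in $\{-1,0,1\}$, each of which has mean $\Delta(\phi)$ and is nonzero with probability $P(X\in W(\phi))$. Thus $\Xi(\phi_1)$ has mean $O(m^{1/3})$ and variance $\asymp m^{2/3}$. By the Berry–Esseen theorem, $\Xi(\phi_1)\le-m^{1/3}$ with probability at least $c$.

If $\Delta(\phi)\le u^2/\ell^4$, then $\Xi(\phi)$ has nonnegative mean and, by (3), variance at most $Cm^{2/3}/\ell^2$. Bernstein's inequality gives $P(\Xi(\phi)\le-m^{1/3})\le e^{-c\ell^2}$. There are at most $n$ such rules. With probability at least $c$, then, $\phi_1$ beats all of them and $\Delta(\psi)>u^2/\ell^4$. The last statement follows from Theorem 1. ■

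*Remark 2—What Is Not Covered:* Our bounds do not settle the case $s=s^*$ or the exact logarithmic factors. They also rely upon there being a single boundary point. With several boundary points, or in higher dimensions, one parameter would have to cancel the noise at several places at once. We expect the polynomial gain to disappear there, but have not proved this. ■
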